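# Echo State Networks trained by Tikhonov least squares learn ergodic dynamical systems at a rate set by the entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

An Echo State Network (ESN) trained by Tikhonov least squares on one orbit of an ergodic dynamical system approximates its target in the limit of infinite data. Ergodic averages can converge arbitrarily slowly, which suggests that no general rate exists. We prove that the prediction error has one. Suppose the system is smooth, with Kolmogorov–Sinai entropy $h$, and the reservoir forgets its past at exponential rate $\gamma$. Then a target represented by a readout of finite norm is predicted with error at most $\ell^{-1/2-\gamma/h+o(1)}$ at all but a vanishing fraction of the first $\ell$ time steps. No mixing, hyperbolicity or embedding is assumed. For large, fully connected Gaussian tanh networks we prove a converse. If the observations carry the full entropy, the error decays faster than every power of $\ell$ exactly when $h=0$, and the optimal exponent is asymptotic to $\gamma/h$ as the reservoir gain decreases or the input scale grows. We also bound the ranked errors along every individual orbit, and apply the theory to the Lorenz attractor.

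## 1. Introduction

Echo State Networks (Jaeger, 2001; Maass et al., 2002) are recurrent neural networks in which only a linear output layer is trained. A sequence of observations $z_t\in\mathbb R^d$ drives $T$ neurons according to

$$x_{t+1}=\tanh(Ax_t+Cz_t+b),$$

where $A$, $C$ and $b$ are random and fixed. Given targets $u_s$ and $\lambda>0$, the readout available at time $t$ is

$$W_t=\arg\min_W\ \sum_{s=0}^{t-1}\big(\langle W,x_s\rangle-u_s\big)^2+\lambda\|W\|^2. \tag{1}$$

Its error on the next, unseen, target is

$$e_t=u_t-\langle W_t,x_t\rangle .$$

We suppose that $z_t=\omega(\phi^tm)$ and $u_t=u(\phi^tm)$, where $\phi$ is a dynamical system with an ergodic measure $\mu$. The choice $u=\omega$ is time series forecasting.

Hart, Hook and Dawes (2021) proved that (1) approximates the target in $L^2(\mu)$, for reservoirs with a special block structure whose states embed the dynamics. They left open how much data is needed. They observed that ergodic averages admit no uniform rate (Kachurovskii, 1996), and looked instead for the central limit rate $\ell^{-1/2}$ in experiments with $\ell$ samples of the Lorenz system. The errors fell in sudden jumps and followed no clear power law.

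The rates known to us are of two kinds. Statistical bounds assume weak dependence, decay of correlations or a Markov structure, and give root mean square errors of order $\ell^{-1/2}$ at best. Examples are Hang and Steinwart (2017), Gonon et al. (2020), Ziemann and Tu (2022) and Kachaiev et al. (2026). Bounds from online learning hold for arbitrary sequences, and become faster when the eigenvalues of the underlying kernel are known to decay (Srinivas et al., 2010; Zhdanov and Kalnishkan, 2013; Vakili et al., 2021). For local polynomial predictors, Farmer and Sidorowich (1987) proposed a scaling law governed by the dimension of the attractor.

We show that for a large recurrent network the governing quantity is the entropy $h$. Let $-\gamma$ be the largest conditional Lyapunov exponent of the reservoir. Let $\alpha^*$ be the best exponent for which $|e_t|\le\ell^{-\alpha}$ at most times $t<\ell$, uniformly over targets given by readouts of norm one. For fully connected Gaussian ESNs, and observations that carry the full entropy, we prove

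$$\frac12+\frac{\gamma}{h}\ \le\ \alpha^*\ \le\ \frac12+\frac{\gamma+c}{h'}\qquad\text{for every } 0<h'<h. \tag{2}$$

The constant $c$ depends on $h'$ and the system. It is uniform over all reservoir gains below one and all input scales bounded away from zero. The left inequality holds for every smooth contracting reservoir and every smooth observation function.

The term $1/2$ comes from a known identity of online learning. The new results are the term $\gamma/h$ and the converse. To accuracy $e^{-\gamma k}$, the reservoir remembers $k$ observations, and there are about $e^{hk}$ typical histories of that length. Using the reparametrisation theory of Yomdin (1987) and Gromov (1987), we show that each history contributes only subexponentially many linear dimensions. A ratio of an expansion rate to a contraction rate also governs the fractal dimension of filtered chaotic signals (Badii et al., 1988). Here it governs the dimension of a linear span, and the dimension of the attractor drops out.

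The paper is organised as follows. Section 2 collects what we need about entropy. Section 3 proves the main result (Theorem 3.8), a version for every orbit, and an application to forecasting. Section 4 proves the converse. Section 5 treats independent test points for mixing systems, including the Lorenz attractor. Section 6 discusses limitations and open questions.

## 2. Preliminaries on Entropy

Throughout, $M\subset\mathbb R^n$ is compact and $\phi:M\to M$ is a bi-Lipschitz homeomorphism. Both $\phi$ and $\omega:M\to\mathbb R^d$ are restrictions of $C^\infty$ maps on $\mathbb R^n$, which we take to have compact support. This covers any compact invariant set of a smooth diffeomorphism of a manifold.

The measure $\mu$ is an ergodic invariant probability with Kolmogorov–Sinai entropy $h$. The topological entropy is $h_{\rm top}$. A positive number divided by zero is read as $\infty$, and the constant $c$ may change from line to line.

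**Definition 2.1.** (Bowen ball) For $m\in M$, let

$$B_k(m,\rho)=\{m'\in M:\ |\phi^jm'-\phi^jm|\le\rho\ \text{ for }0\le j<k\}.$$

By the definition of $h_{\rm top}$, for any $\rho,\delta>0$ the set $M$ is covered by $O(e^{(h_{\rm top}+\delta)k})$ such balls.

**Theorem 2.2.** (Shannon–McMillan–Breiman) *Let $(a_t)$ be a stationary ergodic process on a finite alphabet, with entropy $H$. Then almost surely the probability of the word $a_0\cdots a_{k-1}$ is $e^{-Hk+o(k)}$.*

Write $\|\theta\|_r$ for the supremum of the norms of the derivatives of $\theta$ of orders $1$ to $r$.

**Theorem 2.3.** (Yomdin, 1987; Gromov, 1987) *For all $n,r$ there is $c$ with the following property. Let $\theta:[0,1]^n\to\mathbb R^n$ be $C^r$ with $\|\theta\|_r\le L$, where $L\ge1$, and let $B$ be a ball of radius one. Then $\theta^{-1}(B)$ is covered by the images of at most $cL^{n/r}$ maps $\psi:[0,1]^n\to[0,1]^n$ of class $C^r$ with $\|\psi\|_r\le1$ and $\|\theta\circ\psi\|_r\le1$.*

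The following consequence is standard (compare Buzzi, 1997). We include the argument because we need bounds at all intermediate times.

**Lemma 2.4.** (Charts for Bowen balls) *For all $r\in\mathbb N$ and $\delta>0$ there are $\rho,c>0$ such that every $B_k(m,\rho)$ is covered by the images of at most $ce^{\delta k}$ maps $\theta:[0,1]^n\to\mathbb R^n$ satisfying $\|\phi^j\circ\theta\|_r\le c$ for $0\le j<k$.*

*Proof.* Let $L=\max(1,\sup\|D\phi\|)$, and increase $r$ so that $(n/r)\log L<\delta/2$. Given $p\in\mathbb N$, put $\tilde\phi(y)=\rho^{-1}\phi^p(\rho y)$, with $\rho$ so small that $\|\tilde\phi\|_r\le L^p$.

Start by covering the unit ball about $m/\rho$ with $2^n$ unit cubes. Suppose a chart $\theta$ satisfies $\|\tilde\phi^i\circ\theta\|_r\le1$ for $i\le j$. Then $\|\tilde\phi^{j+1}\circ\theta\|_r\le cL^p$. Apply Theorem 2.3 to this map and the unit ball about $\tilde\phi^{j+1}(m/\rho)$. The resulting charts $\theta\circ\psi$ have $\|\tilde\phi^i\circ\theta\circ\psi\|_r\le c$ for $i\le j+1$. A bounded affine subdivision of the cube restores the bound $1$.

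Each step multiplies the number of charts by at most $c(n,r)L^{pn/r}$, which is below $e^{\delta p}$ for large $p$. Undoing the scaling and passing to the iterates between multiples of $p$ changes only the constants. ∎

## 3. A Rate Theorem for Echo State Networks

### 3.1. Preliminaries

We allow the states to lie in a Hilbert space $\mathcal H$, so that infinitely wide networks are included. Let $x_0,x_1,\dots$ lie in its closed unit ball $\mathcal B$, and let $K_t=(\langle x_s,x_{s'}\rangle)_{s,s'<t}$ be the Gram matrix.

**Definition 3.1.** (Novelty) The novelty of $x\in\mathcal B$ at time $t$ is the number $P_t(x;\lambda)\ge0$ given by

$$P_t(x;\lambda)^2=\min_{y\in\mathbb R^t}\ \Big\|x-\sum_{s<t}y_sx_s\Big\|^2+\lambda|y|^2 .$$

We write $P_t=P_t(\lambda)=P_t(x_t;\lambda)$.

Novelty is at most $1$, and it can only grow when training points are deleted. As $\lambda$ increases, $P_t$ increases and $P_t^2/\lambda$ decreases.

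The minimiser is $y=(K_t+\lambda I)^{-1}(\langle x_s,x\rangle)_{s<t}$, and the readout (1) satisfies $\langle W_t,x\rangle=\sum_s y_su_s$. Hence, if $u_s=\langle W_*,x_s\rangle$ for all $s$,

$$\langle W_*-W_t,x\rangle=\langle W_*,R\rangle,\qquad R=x-\sum_{s<t}y_sx_s,\qquad \|R\|\le P_t(x;\lambda). \tag{3}$$

The next lemma is known. Part (i) is due to Azoury and Warmuth (2001) and Zhdanov and Kalnishkan (2013). Parts (ii) and (iii) follow Srinivas et al. (2010) and Vakili et al. (2021).

**Lemma 3.2.** *For arbitrary real targets $u_t$ the following hold.*

*(i)* $\displaystyle\sum_{t<\ell}\frac{e_t^2}{1+P_t^2/\lambda}=\min_W\ \sum_{t<\ell}(\langle W,x_t\rangle-u_t)^2+\lambda\|W\|^2.$

*(ii)* $\displaystyle\prod_{t<\ell}(\lambda+P_t^2)=\det(K_\ell+\lambda I).$

*(iii) Let $J$ be a finite set of times at which $x_t$ lies within $\epsilon$ of one subspace of dimension at most $D$. Then*

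$$\sum_{t\in J}\log\Big(1+\frac{P_t^2}{\lambda}\Big)\le D\log\Big(1+\frac{|J|}{D\lambda}\Big)+\frac{|J|\epsilon^2}{\lambda}.$$

*Proof.* Gaussian elimination on $K_\ell+\lambda I$ has pivots $\lambda+P_t^2$. It turns the vector $\mathbf u=(u_t)$ into the vector $(e_t)$. This gives (ii), and shows that the left side of (i) is $\lambda\mathbf u^\top(K_\ell+\lambda I)^{-1}\mathbf u$. Substituting the minimiser $W_\ell$ shows that the right side has the same value.

For (iii), delete the times outside $J$, which only increases the left side. Projecting onto the subspace and its complement splits the Gram matrix as $K'+K''$. Here $K'$ has rank at most $D$ and trace at most $|J|$, and $\operatorname{tr}K''\le|J|\epsilon^2$. By (ii) and the concavity of $\log\det$, the sum is at most

$$\log\det(I+K'/\lambda)+\operatorname{tr}K''/\lambda .$$

Now apply the arithmetic–geometric mean inequality to the $D$ largest eigenvalues of $I+K'/\lambda$. ∎

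### 3.2. Echo State Networks

**Definition 3.3.** (Smooth contracting state map) A map $F:\mathcal B\times\mathbb R^d\to\mathcal B$ is a smooth contracting state map with gain $g\in(0,1)$ if it is $C^\infty$, its derivatives of each order are bounded, and $\|\partial_xF\|\le g$.

Let $f_k(m)$ be the state reached from $0$ after the inputs $\omega(\phi^{-k}m),\dots,\omega(\phi^{-1}m)$. By contraction, $f_k$ converges to the state synchronisation map $f$ (Grigoryeva et al., 2021), with

$$\|f-f_k\|\le g^k,\qquad f(\phi m)=F(f(m),\omega(m)).$$

The Lipschitz constant of $f_k$ grows at most exponentially in $k$, so $f$ is Hölder continuous. From now on the states are $x_t=f(\phi^tm)$.

Put $D_k(m)=\partial_xF(x_{k-1},z_{k-1})\cdots\partial_xF(x_0,z_0)$. The *forgetting rate* is

$$\gamma=-\inf_{k\ge1}\frac1k\int\log\|D_k\|\,d\mu\ \ge\ \log(1/g).$$

**Lemma 3.4.** (Forgetting) *For $\mu$-almost every $m$,*

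$$\limsup_{k\to\infty}\frac1k\log\|f(m)-f_k(m)\|\le-\gamma .$$

*Proof.* Let $\gamma'<\gamma$. Choose $p\in\mathbb N$ and $\delta>0$ such that the bounded function $\psi=\log(\|D_p\|+\delta)$ has $\int\psi\,d\mu<-p\gamma'$.

The second derivatives of $F$ are bounded. So once a state is within a fixed small distance of $f(m')$, the next $p$ steps multiply its distance from the synchronised state by at most $e^{\psi(m')}$. That small distance is reached after a bounded number of steps, and no step increases distances.

Divide the remaining steps into blocks of length $p$ in each of the $p$ possible ways, and average the resulting bounds. This gives

$$\log\|f(m)-f_k(m)\|\le\frac1p\sum_{j=1}^k\psi(\phi^{-j}m)+O(1).$$

Birkhoff's theorem for $\phi^{-1}$ completes the proof. ∎

Our main example is the ordinary fully connected network.

**Definition 3.5.** (Gaussian ESN) Fix a gain $g\in(0,1)$ and an input scale $a>0$. The Gaussian ESN with $T$ neurons has independent weights $A_{ij}\sim N(0,g^2/T)$ and $C_{ij},b_i\sim N(0,a^2)$. Its states are divided by $\sqrt T$ before they enter (1).

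To define the *wide* Gaussian ESN, let $\mathcal H$ be separable and infinite dimensional. Let $\mathsf G$ be a centred Gaussian process on $\mathcal H$ with $\mathbb E\,\mathsf G(x)\mathsf G(x')=\langle x,x'\rangle$. Let $(\mathsf C,\mathsf b)\sim N(0,a^2I_{d+1})$ be independent of $\mathsf G$. Identify the $L^2$ space of these variables with $\mathcal H$ by a fixed unitary map, and put

$$F(x,z)=\tanh\xi,\qquad \xi=g\,\mathsf G(x)+\mathsf C\cdot z+\mathsf b .$$

A derivative of $F$ of order $j$ is $\tanh^{(j)}(\xi)$ times a product of $j$ Gaussian variables, so it is bounded in $L^2$. Thus $F$ is a smooth contracting state map with gain $g$. Integrating over $\mathsf b$ first, and using $\int(\tanh')^2=4/3<\sqrt{2\pi}$, we also get $\|\partial_xF\|\le g/\sqrt a$. Hence

$$\gamma\ \ge\ \gamma_0:=\log\frac{\max(1,\sqrt a)}{g}. \tag{4}$$

The wide ESN realises the recurrent kernel limit of Hermans and Schrauwen (2012), Yang (2019) and Dong et al. (2020). The next lemma quantifies that limit by Gaussian conditioning, as in Bolthausen (2014).

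**Lemma 3.6.** (Finite networks) *Start the $T$-neuron Gaussian ESN from $0$ at time $-\ell$. Let $e_t^{(T)}$ be its errors, and $e_t$ those of the wide ESN. For every orbit, all targets and all $\lambda\in(0,1]$,*

$$\mathbb E\max_{0\le t<\ell}|e^{(T)}_t-e_t|\le c\,\ell^{3/2}\lambda^{-2}\Big(\sum_{t<\ell}u_t^2\Big)^{1/2}\Big(\sqrt{\ell/T}+g^\ell\Big).$$

*Proof.* We first show that the largest difference between entries of the two Gram matrices has expectation at most $c(\sqrt{\ell/T}+g^\ell)$. We may assume $T\ge2\ell$.

Write $A=g\mathbf G/\sqrt T$. Apply Gram–Schmidt to the successive states, adding an arbitrary new direction when a state is dependent on the earlier ones. This gives orthonormal vectors $q_1,\dots,q_{2\ell}$, where $q_j$ is determined by $C$, $b$ and $\mathbf Gq_1,\dots,\mathbf Gq_{j-1}$. Therefore the rows $X_i$ of

$$[\,\mathbf Gq_1,\dots,\mathbf Gq_{2\ell},\ C/a,\ b/a\,]$$

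are independent standard Gaussian vectors. At time $t+1$, neuron $i$ takes the value $\tanh(X_i\cdot v_t)$. The vectors $v_t$ are uniformly bounded and satisfy

$$v_s\cdot v_t=g^2K^{(T)}_{st}+a^2(z_s\cdot z_t+1),$$

where $K^{(T)}$ is the normalised Gram matrix.

Let $\Delta$ be the supremum, over $v,v'$ in the relevant ball, of the deviation of $T^{-1}\sum_i\tanh(X_i\cdot v)\tanh(X_i\cdot v')$ from its mean. Symmetrisation and the vector contraction inequality (Maurer, 2016) give $\mathbb E\Delta\le c\sqrt{\ell/T}$. So $K^{(T)}$ obeys the Gram matrix recursion of the wide ESN, up to an error $\Delta$ in each step.

By Gaussian interpolation, $\mathbb E\tanh^2\xi$ is $1$-Lipschitz in the variance of $\xi$, and $\mathbb E\tanh\xi\tanh\xi'$ is $1$-Lipschitz in each variance and in the covariance. Induction on time bounds the diagonal errors by $\Delta/(1-g^2)$, and then all errors by $3\Delta/(1-g^2)^2$. After $\ell$ steps the wide ESN started from $0$ is within $g^\ell$ of its synchronised state. This proves the claim about Gram matrices.

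Finally, the prediction at time $t$ is $\sum_s y_su_s$ with $y=(K_t+\lambda I)^{-1}(\langle x_s,x_t\rangle)_s$. Changing all Gram entries by at most $\Delta'$ changes $y$ by at most $2\ell^{3/2}\lambda^{-2}\Delta'$. ∎

Thus any bound by a power of $\ell$, with $\lambda$ a power of $\ell$, passes from the wide ESN to networks with polynomially many neurons, with probability tending to one.

### 3.3. A Rate Theorem for ESNs

The key step is to show that the reservoir states lie close to a small number of subspaces.

**Lemma 3.7.** (Entropy bounds the linear dimension) *Let $F$ be a smooth contracting state map.*

*(i) Let $s>h/\gamma$. There is $n_0\in\mathbb N$ with the following property. For every $\kappa>0$ there are a constant $c$ and a set $G\subset M$ with $\mu(G)>1-\kappa$ such that, for all $\epsilon\in(0,1]$, the set $f(G)$ lies within $\epsilon$ of a union of at most $c\epsilon^{-s}$ subspaces of dimension at most $n_0$.*

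*(ii) If $s>h_{\rm top}/\log(1/g)$, the same holds with $G=M$.*

*Proof.* (i) Choose $\gamma'\in(0,\gamma)$, $\delta>0$ and $r\in\mathbb N$ with

$$\frac{h+2\delta}{\gamma'}+\frac nr<s .$$

Let $\rho$ be given by Lemma 2.4, and take a finite partition of $M$ into sets of diameter at most $\rho$. Apply Theorem 2.2 to the itineraries of $\phi^{-1}$, whose entropy is at most $h$, and use Lemma 3.4. We obtain $G$ with $\mu(G)>1-\kappa$ such that for every $k$:

- $\|f-f_k\|\le ce^{-\gamma'k}$ on $G$;
- the points of $G$ have at most $ce^{(h+\delta)k}$ different itineraries over the times $-k,\dots,-1$.

Hence $\phi^{-k}G$ is covered by $ce^{(h+\delta)k}$ Bowen balls, and so by $ce^{(h+2\delta)k}$ of the charts in Lemma 2.4.

For one such chart $\theta$, define maps $Y_j:[0,1]^n\to\mathcal B$ by

$$Y_0=0,\qquad Y_{j+1}=F(Y_j,\ \omega\circ\phi^j\circ\theta).$$

Then $Y_k=f_k\circ\phi^k\circ\theta$ wherever $\theta$ takes values in $M$. For $1\le i\le r$, the chain rule gives

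$$\|D^iY_{j+1}\|\le g\|D^iY_j\|+c_i .$$

Here $c_i$ depends only on bounds for the derivatives of $F$, of $\omega\circ\phi^j\circ\theta$, and of $Y_j$ of order less than $i$. Induction on $i$ shows that $\|Y_k\|_r$ is bounded independently of $k$ and $\theta$.

Divide the cube into $O(\epsilon^{-n/r})$ equal subcubes, so that on each of them $Y_k$ is within $\epsilon/2$ of a Taylor polynomial of degree $r-1$. Such a polynomial has at most $n_0=r^n$ coefficients in $\mathcal H$, and takes its values in their span.

Now take the least $k$ with $ce^{-\gamma'k}\le\epsilon/2$. The number of subspaces is $O(e^{(h+2\delta)k}\epsilon^{-n/r})=O(\epsilon^{-s})$.

(ii) Repeat the argument with $\|f-f_k\|\le g^k$ and the covering of $M$ noted after Definition 2.1. ∎

We describe the main theorem in words before stating it. With infinite data, Tikhonov least squares with penalty $\eta$ attains the cost

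$$\Psi(u,\eta)=\min_W\ \|\langle W,f\rangle-u\|^2_{L^2(\mu)}+\eta\|W\|^2 .$$

This is the quantity studied by Hart, Hook and Dawes (2021). The theorem says that $\ell$ points of one orbit already achieve this cost, for penalties almost as small as $\ell^{-1-2\gamma/h}$. A vanishing fraction of times must be discarded, since the first few predictions are made with almost no data. The discarded times do not depend on the target, and can be recognised from the reservoir states alone.

**Theorem 3.8.** *Let $F$ be a smooth contracting state map, let $0<\beta<\gamma/h$, and let $\lambda=\lambda_\ell\ge\ell^{-2\beta}$. For $\ell\ge3$ put*

$$S_\ell=\{t<\ell:\ P_t^2\le\lambda/\log\ell\}.$$

*(i) For $\mu$-almost every initial point, $|S_\ell|/\ell\to1$.*

*(ii) For every $u\in L^2(\mu)$,*

$$\int\frac1\ell\sum_{t\in S_\ell}e_t^2\,d\mu\le\Big(1+\frac1{\log\ell}\Big)\Psi(u,\lambda/\ell).$$

*(iii) If $u=\langle W_*,f\rangle$ and $\lambda=\ell^{-2\beta}$, then for every initial point*

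$$\Big(\frac1\ell\sum_{t\in S_\ell}e_t^2\Big)^{1/2}\le\sqrt2\,\|W_*\|\,\ell^{-1/2-\beta}.$$

*Proof.* Since $P_t^2/\lambda$ decreases in $\lambda$, it suffices to prove (i) for $\lambda=\ell^{-2\beta}$. Choose $s>h/\gamma$ and $\beta'>\beta$ with $s\beta'<1$. Fix $\kappa>0$, take $G$ from Lemma 3.7(i), and put $\epsilon=\ell^{-\beta'}$.

The sum of the subspaces in that lemma has dimension $O(\ell^{s\beta'})$. Apply Lemma 3.2(iii) to $J=\{t<\ell:\phi^tm\in G\}$. We obtain

$$\sum_{t\in J}\log(1+P_t^2/\lambda)\le c\,\ell^{s\beta'}\log\ell+\ell^{1-2(\beta'-\beta)}=o(\ell/\log\ell).$$

Each $t\in J\setminus S_\ell$ contributes at least $1/(2\log\ell)$, so $|J\setminus S_\ell|=o(\ell)$. By Birkhoff's theorem, $|J|/\ell\to\mu(G)>1-\kappa$ almost surely. Letting $\kappa\to0$ along a sequence proves (i).

By Lemma 3.2(i), for every $W$,

$$\sum_{t\in S_\ell}e_t^2\le\Big(1+\frac1{\log\ell}\Big)\Big(\sum_{t<\ell}(\langle W,x_t\rangle-u_t)^2+\lambda\|W\|^2\Big).$$

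Integrating against the invariant measure $\mu$ and minimising over $W$ gives (ii). Taking $W=W_*$ gives (iii). ∎

By Lemma 3.6, a Gaussian ESN with $T\ge\ell^{7+10\beta}$ neurons attains the rate in (iii) with probability tending to one.

With the topological entropy in place of $h$, we get a finite bound that holds on every orbit and for all time.

**Theorem 3.9.** (Ranked errors) *Let $F$ be a smooth contracting state map, and let $0<\beta<\log(1/g)/h_{\rm top}$. There is $c$ such that, for every $m\in M$, $\lambda>0$, $j\ge1$ and target $u=\langle W_*,f\rangle$, the inequality*

$$|e_t|>c\,\|W_*\|\,j^{-1/2}\max\big(\sqrt\lambda,\ j^{-\beta}\big)$$

*holds for at most $j$ times $t\ge0$.*

*Proof.* Choose $s$ with $h_{\rm top}/\log(1/g)<s<1/\beta$. Let $J$ be a finite set of times at which $P_t(\epsilon^2)>5\epsilon$. If $\epsilon\ge1$ there are no such times.

For $\epsilon<1$, use Lemma 3.7(ii), then Lemma 3.2(iii) with penalty $\epsilon^2$ and $D\le c\epsilon^{-s}$. Since $1+pq\le e^p(1+q)$ for $p,q\ge0$,

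$$|J|\log26\le D\log(1+\epsilon^{-2})+2|J| .$$

Hence $|J|\le c\epsilon^{-s}\log(1+\epsilon^{-2})\le c\epsilon^{-1/\beta}$. This is at most $j/2$ when $\epsilon=c_1j^{-\beta}$ with $c_1$ large.

At all other times, the monotonicity properties of the novelty give $P_t(\lambda)^2\le25\max(\lambda,\epsilon^2)$. By Lemma 3.2(i), $\sum_te_t^2/(\lambda+P_t^2)\le\|W_*\|^2$. So the squared errors at those times sum to at most $26\max(\lambda,\epsilon^2)\|W_*\|^2$. At most $j/2$ of them exceed $2/j$ times this bound. ∎

The theorem does not say *when* the large errors occur. An orbit may reach an unfamiliar region very late and produce a burst of large errors. A learning curve plotted against time can therefore be irregular, although the same errors sorted by size lie below a power law common to all orbits.

### 3.4. Forecasting with the Gaussian ESN

To apply Theorem 3.8 to forecasting, we must bound $\Psi$. We do so by building readouts of the wide Gaussian ESN one delay at a time.

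For a square integrable function $w$ of $(\mathsf C,\mathsf b)$, define the *gate*

$$\Gamma_w(x,z)=\mathbb E[w\tanh'\xi].$$

For $W\in\mathcal H$, the readout $W'=g^{-1}\mathsf G(W)\,w$ has norm $g^{-1}\|w\|\|W\|$ by independence. Gaussian integration by parts gives

$$\langle W',F(x,z)\rangle=\Gamma_w(x,z)\,\langle W,x\rangle .$$

Iterating, for any $w_0\in\mathcal H$ and any such functions $w_1,\dots,w_k$ there is a readout $W$ with

$$\langle W,x_t\rangle=\langle w_0,x_{t-k}\rangle\prod_{j=1}^k\Gamma_{w_j}(x_{t-j},z_{t-j}),\qquad \|W\|=g^{-k}\prod_{j=0}^k\|w_j\|. \tag{5}$$

Let $Z=\max(1,\sup_M|\omega|)$.

**Lemma 3.10.** (Polynomial gates) *There is $c$, independent of $g$ and locally uniform in $a>0$, with the following property. For each $N\ge1$ and each monomial $z^\nu$ of degree at most $N$, there are $w,w_0$ of norm at most $e^{cN}$ such that*

$$|\Gamma_w(x,z)-z^\nu|\le e^{-N},\qquad|\langle w_0,F(x,z)\rangle-1|\le e^{-N}$$

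*for all $x\in\mathcal B$ and $|z|\le Z$.*

*Proof.* Let $\mathsf n$ be the density of $(\mathsf C,\mathsf b)$, extended to an entire function. For $v=(v',v'')\in\mathbb C^d\times\mathbb C$ put

$$w_v=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\mathsf n(\mathsf C+v',\ \mathsf b+v''+iy)}{\mathsf n(\mathsf C,\mathsf b)}\,dy .$$

This is an entire $L^2$-valued function of $v$. It is real for real $v$, and $\|w_v\|\le\exp\big((|v|+\pi/2)^2/2a^2\big)$.

The integral over $y$ acts in the variable $\mathsf b$ as the Fourier multiplier $\sinh(\pi\zeta/2)/(\pi\zeta)$. This is the reciprocal of the Fourier transform of $\tanh'$. Its effect is therefore to replace $\tanh'$ by a Dirac mass, and

$$\Gamma_{w_v}(x,z)=\frac{1}{\sqrt{2\pi Q}}\exp\Big(-\frac{(v'\cdot z+v'')^2}{2Q}\Big),\qquad Q=g^2\|x\|^2+a^2(1+|z|^2).$$

Compare Taylor coefficients in $v$ of total degree $2j$, where $j\ge1$. Cauchy's estimate on the polydisc of radius $\sqrt j$ bounds those of $w_v$ by $e^{cj}j^{-j}$. Those on the right are

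$$\frac{(-1)^j}{\sqrt{2\pi}\,2^jj!}\,z^\nu Q^{-j-1/2}$$

times a multinomial coefficient. Hence, whenever $|\nu|\le2j$, the function $z^\nu Q^{-j-1/2}$ is exactly a gate $\Gamma_w$ with $\|w\|\le e^{cj}$.

It remains to remove $Q$. The variable $q=1-a^2/Q$ lies in an interval $[0,q_0]$, with $q_0<1$ independent of $g$, and

$$z^\nu=z^\nu\,(a^2/Q)^{N+1/2}\,(1-q)^{-N-1/2}.$$

Fix $q_1\in(q_0,1)$. The $i$th Taylor coefficient of the last factor is at most $(1-q_1)^{-N-1/2}q_1^{-i}$. Truncating its series at degree $c_1N$, with $c_1$ large, changes the right side by at most $e^{-N}$. What remains is a combination of the functions $z^\nu Q^{-j-1/2}$ with $N\le j\le(c_1+1)N$, whose coefficients have total size at most $e^{cN}$. This gives $w$.

Integration by parts in $\mathsf b$ gives $\langle-\partial_{v''}w_v,F(x,z)\rangle=\Gamma_{w_v}(x,z)$. Repeating the argument with $-\partial_{v''}w_v$ and $\nu=0$ gives $w_0$. ∎

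**Proposition 3.11.** *Suppose $u=U(\omega\circ\phi^{-1},\dots,\omega\circ\phi^{-k})$, where $U$ is real analytic near the set of delay vectors. There is $\vartheta>0$, independent of $g$ and $\mu$, such that the wide Gaussian ESN has $\Psi(u,\eta)=O(\eta^\vartheta)$. Consequently, for $0<\beta<\gamma/h$ and $\lambda=\ell^{-2\beta}$,*

$$\Big(\int\frac1\ell\sum_{t\in S_\ell}e_t^2\,d\mu\Big)^{1/2}=O\big(\ell^{-\vartheta(1/2+\beta)}\big).$$

*Proof.* Compact subsets of $\mathbb R^{kd}$ are polynomially convex. The Bernstein–Walsh theorem (Siciak, 1962) therefore gives polynomials of degree $j$ within $ce^{-c_1j}$ of $U$ on a compact neighbourhood of the delay vectors. They are uniformly bounded on a ball, so their coefficients have total size at most $e^{cj}$.

Approximate each monomial using (5) and Lemma 3.10, with $N$ a large multiple of $j$. Summing gives $W$ with

$$\sup_M|\langle W,f\rangle-u|\le ce^{-c_1j},\qquad\|W\|\le g^{-k}e^{c_2j},$$

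where $c_1,c_2>0$ do not depend on $g$. Optimising over $j$ gives $\vartheta=c_1/(c_1+c_2)$. Now apply Theorem 3.8(ii). ∎

The hypothesis holds for every analytic target when $M$ is an analytic manifold and some delay map is an analytic embedding, as in Takens (1981). In that setting, whatever the ergodic measure, a Gaussian ESN of small enough gain forecasts at any prescribed polynomial rate.

## 4. Positive entropy forces a power law

We now show that the entropy is the true obstruction to faster learning.

**Definition 4.1.** (Learning exponent) A number $\alpha$ is attained if there are $p>0$ and penalties $\lambda_\ell\ge\ell^{-p}$ such that, for $\mu$-almost every initial point,

$$\sup_{\|W_*\|\le1}\#\{t<\ell:\ |e_t|>\ell^{-\alpha}\}=o(\ell),$$

where the target is $u=\langle W_*,f\rangle$. The learning exponent $\alpha^*$ is the supremum of the attained numbers.

Theorem 3.8 and Markov's inequality give

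$$\alpha^*\ge\frac12+\frac\gamma h. \tag{6}$$

Let $h_\omega\le h$ be the entropy of the stationary process $(z_t)$. It equals $h$ whenever the sequence of observations determines the point of $M$.

The next lemma says that few histories of length $(\log\ell)/h'$ repeat, even approximately, within $\ell$ steps. It adapts the coding argument of Ornstein and Weiss (1993).

**Lemma 4.2.** (Few near repetitions) *Let $0<h'<h_\omega$ and $k=\lceil(\log\ell)/h'\rceil$. There are $\delta,\epsilon>0$ such that, for $\mu$-almost every initial point, there are sets $I_\ell\subset\{0,\dots,\ell-1\}$ of size $\ell-o(\ell)$ with the following property. For distinct $s,t\in I_\ell$, the inequality $|z_{s-j}-z_{t-j}|\ge\epsilon$ holds for at least $\delta k$ indices $j\in\{1,\dots,k\}$.*

*Proof.* Choose a grid of cubes in $\mathbb R^d$ whose boundaries have probability zero. Take it so fine that the finite-valued process $a_t$, recording the cube containing $z_t$, has entropy $H>h'$. Fix $h''\in(h',H)$. Choose $\delta$ so small that there are at most $e^{(h''-h')k}$ ways to overwrite at most $2\delta k$ letters of a word of length $k$.

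Call $t\in[k,\ell)$ *stale* if the block $a_{t-k}\cdots a_{t-1}$ differs in at most $2\delta k$ places from the corresponding block of some $s\in[k,t)$. We claim that almost surely only $o(\ell)$ times are stale.

Fix $\kappa>0$ and a small $\eta>0$. By Theorem 2.2 there are $L>1/\eta$ and a set $\mathcal T$ of at most $e^{(H+\eta)L}$ words of length $L$, with total probability above $1-\eta$. Almost surely, for large $\ell$, at most $2\eta\ell$ positions in $[0,\ell)$ begin a word outside $\mathcal T$.

Suppose also that at least $\kappa\ell$ times are stale. Choosing greedily from the left gives disjoint stale blocks covering at least $\kappa\ell$ positions. Parse each gap from the left, taking a word of $\mathcal T$ when one begins and fits, and a single letter otherwise. For large $\ell$ there are at most $3\eta\ell$ single letters, and at most $5\eta\ell$ pieces altogether.

We count the words $a_0\cdots a_{\ell-1}$ that admit such a parsing. The positions and types of the pieces, together with the single letters, can be specified in $e^{\ell o_\eta(1)}$ ways, where $o_\eta(1)\to0$ as $\eta\to0$. A stale block can be decoded letter by letter from the earlier letters, the time $s$ and the list of overwritten letters. This leaves at most $\ell e^{(h''-h')k}\le e^{h''k}$ choices for it. The number of words is therefore at most

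$$\exp\Big(\ell\big(H-\kappa(H-h'')+o_\eta(1)\big)\Big).$$

For small $\eta$ this is at most $e^{\ell(H-2\kappa')}$ for some $\kappa'>0$. Those among them of probability at most $e^{-\ell(H-\kappa')}$ have total probability at most $e^{-\kappa'\ell}$. Theorem 2.2 and the Borel–Cantelli lemma prove the claim.

Choose $\epsilon$ so that $z_t$ lies within $\epsilon$ of a cube boundary with probability less than $\delta$. Apply Birkhoff's theorem to $\phi^{-1}$, and then to the visits of the orbit to a set on which that convergence is uniform. For all but $o(\ell)$ times $t$, at most $\delta k$ of the preceding $k$ observations are this close to a boundary. Let $I_\ell$ consist of the times $t\ge k$ that have this property and are not stale. ∎

**Theorem 4.3.** *Let $0<h'<h_\omega$ and $a_1>0$. There is $c$ such that, for all $g\in(0,1)$ and $a\ge a_1$, the wide Gaussian ESN has*

$$\alpha^*\le\frac12+\frac{\gamma_0+c}{h'}\le\frac12+\frac{\gamma+c}{h'} .$$

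*More precisely, let $\alpha>1/2+(\gamma_0+c)/h'$ and $\lambda_\ell\ge\ell^{-p}$. For almost every orbit there are unit readouts $W_*$, depending on the orbit and on $\ell$, for which $|e_t|>\ell^{-\alpha}$ at all but $o(\ell)$ times $t<\ell$.*

*Proof.* Take $\delta,\epsilon,k$ and $I=I_\ell$ from Lemma 4.2.

*Step 1: gates that recognise one observation.* Let $c_1>0$ be the minimum of $\mathbb E\tanh'(Y)$ over Gaussian variables $Y$ with mean in $[-1,1]$ and variance at most $1$. Put $L=\max(2,1/c_1)$, and define $\rho$ by $L\rho^\delta=e^{-2h'}$.

We claim there is $B\ge1$, independent of $g$ and of $a\ge a_1$, with the following property. For each $|z^*|\le Z$ there is $w$ with $\|w\|\le B\max(1,\sqrt a)$ such that, for all $x\in\mathcal B$ and $|z|\le Z$,

$$\Gamma_w(x,z^*)\ge1,\qquad|\Gamma_w(x,z)|\le L,\qquad|\Gamma_w(x,z)|\le\rho\ \text{ if }|z-z^*|\ge\epsilon. \tag{7}$$

For large $a$, let $E$ be the event $|\mathsf C\cdot z^*+\mathsf b|\le1$, whose probability is of order $1/a$. Put $w=\mathbf 1_E/(c_1\mathbb P(E))$. Then $\|w\|=O(\sqrt a)$ and $\Gamma_w=c_1^{-1}\mathbb E[\tanh'\xi\mid E]$, which gives the first two conditions.

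Given $\mathsf C\cdot z^*+\mathsf b$, the variable $\xi$ is Gaussian with standard deviation at least $a|z-z^*|/\sqrt{1+Z^2}$. Since $\tanh'$ is integrable, the third condition holds for all $a$ above some $a_2$.

For $a\in[a_1,a_2]$, take the polynomial $\frac32\big(1-|z-z^*|^2/4Z^2\big)^j$ with $j$ fixed and large. Approximate it by Lemma 3.10 with $N$ fixed and large. This proves the claim.

*Step 2: most states are far from linearly dependent.* Take $w_0$ from Lemma 3.10 with $N=1$, so that $1/2\le\langle w_0,f\rangle\le3/2$. For $s\in I$, let $V_s$ be the readout (5) whose $j$th gate satisfies (7) with $z^*=z_{s-j}$. Put $\beta_0=(\gamma_0+\log B)/h'$. Then $\|V_s\|=O(\ell^{\beta_0})$ and $\langle V_s,x_s\rangle\ge1/2$. For every other $t\in I$,

$$|\langle V_s,x_t\rangle|\le\tfrac32L^k\rho^{\delta k}\le\tfrac32\ell^{-2}.$$

Given a combination $\sum_{t\in I}y_tx_t$, take its inner product with $V_s$, where $|y_s|$ is maximal. For large $\ell$ the result has modulus at least $|y_s|/4$. So each $x_t$ with $t\in I$ is at distance at least $c_2\ell^{-\beta_0}$ from the span of the others, for some $c_2>0$.

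*Step 3: the exceptional states cannot help much.* Put $\lambda'=\ell^{-p-2\beta_0-1}$ and $v_t=\lambda'+P_t(\lambda')^2$. For $t\in I$, let $v_t'$ be the same quantity computed after deleting the times outside $I$. Then $v'_t\ge v_t$, and Step 2 gives $v'_t\ge c_2^2\ell^{-2\beta_0}$.

The determinant in Lemma 3.2(ii) does not depend on the order of the states. Listing the times in $I$ first gives

$$\prod_{t<\ell}v_t\ \ge\ (\lambda')^{\ell-|I|}\prod_{t\in I}v'_t .$$

Since $v_t\le2$, it follows that

$$\sum_{t\in I}\log(v'_t/v_t)\le(\ell-|I|)\log(2/\lambda')=o(\ell\log\ell).$$

Every term is nonnegative. Hence $P_t(\lambda')\ge\ell^{-\beta_0-o(1)}$ at all but $o(\ell)$ times.

*Step 4: a difficult target.* Let $R_t$ be the residual in (3) for $x=x_t$ and penalty $\lambda_\ell$. Its coefficients satisfy $|y|^2\le1/\lambda_\ell$. Using them in the definition of $P_t(\lambda')$ gives

$$P_t(\lambda')^2\le\|R_t\|^2+\ell^{-2\beta_0-1}.$$

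So $\|R_t\|\ge\ell^{-\beta_0-o(1)}$ at all but $o(\ell)$ times.

Draw $W_*$ uniformly from the unit sphere of the span of $x_0,\dots,x_{\ell-1}$. This span contains every $R_t$ and has dimension at most $\ell$. Since $e_t=\langle W_*,R_t\rangle$, for every $\kappa>0$ we have

$$\mathbb P\big(|e_t|<\kappa\|R_t\|/\sqrt\ell\big)\le c\kappa .$$

If $\alpha>1/2+\beta_0$, the expected number of times with $|e_t|\le\ell^{-\alpha}$ is therefore $o(\ell)$. Some $W_*$ does at least as well as the expectation. This proves the theorem with $c=\log B$. ∎

Combining (4), (6) and Theorem 4.3, and letting $h'$ increase to $h$, gives the following.

**Corollary 4.4.** *Suppose $h_\omega=h$. The wide Gaussian ESN has $\alpha^*=\infty$ if and only if $h=0$. If $h>0$, then (2) holds, and*

$$\lim\frac{\gamma}{\alpha^*}=h,$$

*both as $g\to0$ with $a$ fixed and as $a\to\infty$ with $g$ fixed.*

The additive constant $c$ is a feature of the particular network. Over all smooth reservoirs, (6) is optimal at every gain. The example below is a variant of the tensor reservoirs of Gonon et al. (2022).

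**Proposition 4.5.** *For every $g\in(0,1)$ and $0<h'<h_\omega$, there is a smooth contracting state map with $\gamma=\log(1/g)$ and $\alpha^*\le1/2+\gamma/h'$.*

*Proof.* Let $\Phi:\mathbb R^d\to\mathcal K$ be the feature map of a Gaussian kernel, so that $\langle\Phi(z),\Phi(z')\rangle=e^{-a^2|z-z'|^2}$. On $\mathcal H=\bigoplus_{j\ge0}\mathcal K^{\otimes j}$ put

$$F(x,z)=\sqrt{1-g^2}\ \oplus\ g\,\Phi(z)\otimes x .$$

Then $\|D_k\|=g^k$. The readouts

$$V_s=(1-g^2)^{-1/2}g^{-k}\,\Phi(z_{s-1})\otimes\cdots\otimes\Phi(z_{s-k})$$

satisfy $\langle V_s,x_s\rangle=1$. For distinct $s,t\in I_\ell$ they satisfy $|\langle V_s,x_t\rangle|\le e^{-a^2\epsilon^2\delta k}$, which is at most $\ell^{-2}$ when $a$ is large. Steps 2 to 4 above now apply with $\beta_0=\gamma/h'$. ∎

## 5. Mixing systems and the Lorenz attractor

So far, each readout has been tested on the next point of its own trajectory. To test it at an independent point we need some mixing, because an ergodic orbit may avoid a large region for an arbitrarily long time.

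**Definition 5.1.** (Exponential mixing) The measure $\mu$ is exponentially mixing if, for each Hölder exponent, there is $c$ such that

$$|\operatorname{Cov}_\mu(v,\ v'\circ\phi^j)|\le ce^{-j/c}\,\|v\|_{\text{Höl}}\,\|v'\|_{\text{Höl}}$$

for all $j\ge0$ and all Hölder functions $v,v'$ with that exponent.

**Theorem 5.2.** *Let $\mu$ be exponentially mixing, and let $F$ be a smooth contracting state map. Let $u=\langle W_*,f\rangle$, $0<\beta<\gamma/h$ and $0<\lambda\le\ell^{-2\beta}$. Train $W_\ell$ on the orbit of $m_0$. If $m_0$ and $m$ are independent with law $\mu$, then*

$$\mathbb P\Big(|\langle W_\ell,f(m)\rangle-u(m)|>\|W_*\|\,\ell^{-\beta}\Big)\longrightarrow0 .$$

*Proof.* By (3), it suffices to show that $P_\ell(f(m);\lambda)\le\ell^{-\beta}$ with probability tending to one. Choose $s,\beta'$ as in the proof of Theorem 3.8. Fix $\kappa\in(0,1)$, put $\epsilon=\ell^{-\beta'}$, and take $G$ and subspaces $V_1,\dots,V_N$ from Lemma 3.7(i). Here $N=O(\ell^{s\beta'})$.

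*A partition of unity.* Put

$$\tilde\chi_i=\min\Big(1,\big(2-\epsilon^{-1}\operatorname{dist}(f,V_i)\big)_+\Big),\qquad \chi_i=\frac{\tilde\chi_i}{\max(1,\sum_j\tilde\chi_j)},\qquad\mu_i=\int\chi_i\,d\mu .$$

Then $\sum_i\chi_i\le1$, with equality on $G$. Discard the indices with $\mu_i<\kappa/N$, whose total mass is at most $\kappa$.

*A normalisation in each subspace.* Fix a remaining index $i$. Put $\eta=\kappa\mu_i$, and let a bar denote orthogonal projection onto $V_i$. Brouwer's theorem, on the symmetric operators between $\epsilon^2I$ and $(\epsilon^2+1/\kappa)I$, gives a solution of

$$\Sigma=\epsilon^2I+\frac1\eta\int\chi_i\,\frac{\bar f\bar f^\top}{1+q}\,d\mu,\qquad q=\langle\bar f,\Sigma^{-1}\bar f\rangle .$$

This is a regularised scatter matrix in the sense of Maronna (1976). Multiplying by $\Sigma^{-1}$ and taking the trace gives

$$\int_{\{q>1\}}\chi_i\,d\mu\le2n_0\kappa\mu_i. \tag{8}$$

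*Sampling.* The matrix-valued function

$$H=\frac{\chi_i}{1+q}\,\Sigma^{-1/2}\bar f\bar f^\top\Sigma^{-1/2}$$

has Hilbert–Schmidt norm at most $\chi_i$. The Hölder norms of $H$ and $\chi_i$ are polynomial in $\ell$. Bound their covariances by $\mu_i$ at lags below $c\log\ell$, and use mixing at longer lags. Their averages over the training orbit then have variance $O(\mu_i\log\ell/\ell)$.

By Chebyshev's inequality, both averages are within $\eta/2$ of their means with probability $1-o(1)$, uniformly in $i$. On that event, with $p_t=\chi_i(\phi^tm_0)/(\eta\ell)$,

$$S:=\epsilon^2I+\sum_{t<\ell}p_t\,\bar x_t\bar x_t^\top\ \ge\ \tfrac12\Sigma,\qquad\sum_{t<\ell}p_t\le\frac2\kappa .$$

*Representing the test point.* Suppose this event occurs, $\chi_i(m)>0$ and $q(m)\le1$. Put $v=S^{-1}\bar f(m)$ and $y_t=p_t\langle\bar x_t,v\rangle$. Then

$$\bar f(m)=\epsilon^2v+\sum_ty_t\bar x_t,\qquad \epsilon^2|v|^2+\sum_tp_t\langle\bar x_t,v\rangle^2\le2 .$$

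Hence $|\epsilon^2v|\le\sqrt2\,\epsilon$, $\sum_t|y_t|\le2\kappa^{-1/2}$ and $|y|^2\le2/(\eta\ell)=o(1)$. The state $f(m)$, and each $x_t$ with $y_t\ne0$, lies within $2\epsilon$ of $V_i$. Therefore, for large $\ell$,

$$P_\ell(f(m);\lambda)^2\le c\epsilon^2/\kappa+o(\lambda)\le\ell^{-2\beta}.$$

Summing over $i$ with the weights $\chi_i(m)$ and using (8), the failure probability is at most $(2+2n_0)\kappa+o(1)$. Since $n_0$ does not depend on $\kappa$, the result follows. ∎

The classical Lorenz attractor exists (Tucker, 2002), and its physical measure is exponentially mixing (Araújo and Melbourne, 2016). So Theorem 5.2, as well as the results of Sections 3 and 4, applies to the time-$\tau$ map of the Lorenz flow. Its entropy is $h=\tau\Lambda$, where $\Lambda$ is the positive Lyapunov exponent. Numerically, $\Lambda\approx0.9$.

At the time step $\tau=0.01$ used by Hart, Hook and Dawes (2021), and gain $g=1/2$, the ratio $\gamma/h$ is above $70$. The asymptotic rate for representable targets is then far beyond the central limit rate. This suggests that experiments of moderate size are dominated by the penalty, the finite width and the occasional novel excursions described after Theorem 3.9. That reading is consistent with the jumps they report, but our theorems do not predict the curves of their particular 300-neuron network.

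## 6. Conclusions and future work

We have shown that Tikhonov least squares learns a smooth ergodic system at a rate controlled by its entropy, with no assumption on how fast time averages converge. The learning exponent is at least $1/2+\gamma/h$ for every smooth contracting reservoir (Theorem 3.8). When the observations carry the full entropy, this bound is optimal over that class (Proposition 4.5). It is also asymptotically exact for the fully connected Gaussian ESN, whose learning exponents therefore determine the entropy (Corollary 4.4).

The results have several limitations.

- They control the error at most times, or on most of the attractor. The untrimmed $L^2(\mu)$ error depends on rarely visited regions, and we do not determine its rate.
- The converse concerns the hardest readout of norm one. Particular targets may be learned faster.
- For general analytic targets, Proposition 3.11 loses a factor $\vartheta$ in the exponent.
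- Theorem 5.2 does not recover the term $1/2$.
- The sufficient number of neurons is polynomial in $\ell$, but far larger than practice suggests.

It would be interesting to find the exact learning exponent of the Gaussian ESN at a fixed gain and input scale. Another question is whether uniform contraction can be replaced by the single condition $\gamma>0$, which would extend the theory to networks driven close to the edge of chaos.

## References

Araújo, V., Melbourne, I., 2016. Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. Ann. Henri Poincaré 17.

Azoury, K., Warmuth, M., 2001. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43.

Badii, R., Broggi, G., Derighetti, B., Ravani, M., Ciliberto, S., Politi, A., Rubio, M., 1988. Dimension increase in filtered chaotic signals. Phys. Rev. Lett. 60.

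Bolthausen, E., 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys. 325.

Buzzi, J., 1997. Intrinsic ergodicity of smooth interval maps. Israel J. Math. 100.

Dong, J., Ohana, R., Rafayelyan, M., Krzakala, F., 2020. Reservoir computing meets recurrent kernels and structured transforms. NeurIPS 33.

Farmer, J.D., Sidorowich, J., 1987. Predicting chaotic time series. Phys. Rev. Lett. 59.

Gonon, L., Grigoryeva, L., Ortega, J.-P., 2020. Risk bounds for reservoir computing. J. Mach. Learn. Res. 21.

Gonon, L., Grigoryeva, L., Ortega, J.-P., 2022. Reservoir kernels and Volterra series. arXiv:2212.14641.

Grigoryeva, L., Hart, A., Ortega, J.-P., 2021. Chaos on compact manifolds: differentiable synchronizations beyond the Takens theorem. Phys. Rev. E 103.

Gromov, M., 1987. Entropy, homology and semialgebraic geometry. Astérisque 145–146.

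Hang, H., Steinwart, I., 2017. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. Ann. Statist. 45.

Hart, A., Hook, J., Dawes, J., 2021. Echo State Networks trained by Tikhonov least squares are $L^2(\mu)$ approximators of ergodic dynamical systems. Physica D 421.

Hermans, M., Schrauwen, B., 2012. Recurrent kernel machines: computing with infinite echo state networks. Neural Comput. 24.

Jaeger, H., 2001. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.

Kachaiev, O., Villa, S., Rosasco, L., 2026. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.

Kachurovskii, A., 1996. The rate of convergence in ergodic theorems. Russian Math. Surveys 51.

Maass, W., Natschläger, T., Markram, H., 2002. Real-time computing without stable states. Neural Comput. 14.

Maronna, R., 1976. Robust M-estimators of multivariate location and scatter. Ann. Statist. 4.

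Maurer, A., 2016. A vector-contraction inequality for Rademacher complexities. Algorithmic Learning Theory.

Ornstein, D., Weiss, B., 1993. Entropy and data compression schemes. IEEE Trans. Inform. Theory 39.

Siciak, J., 1962. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Trans. Amer. Math. Soc. 105.

Srinivas, N., Krause, A., Kakade, S., Seeger, M., 2010. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML.

Takens, F., 1981. Detecting strange attractors in turbulence. Lecture Notes in Math. 898.

Tucker, W., 2002. A rigorous ODE solver and Smale's 14th problem. Found. Comput. Math. 2.

Vakili, S., Khezeli, K., Picheny, V., 2021. On information gain and regret bounds in Gaussian process bandits. AISTATS.

Yang, G., 2019. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS 32.

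Yomdin, Y., 1987. Volume growth and entropy. Israel J. Math. 57.

Zhdanov, F., Kalnishkan, Y., 2013. An identity for kernel ridge regression. Theoret. Comput. Sci. 473.

Ziemann, I., Tu, S., 2022. Learning with little mixing. NeurIPS 35.
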